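# Anderson acceleration with progressively inexact calculations: the price in iterations

Claude

*Autonomous unpublished manuscript*

**Summary.** Existing theory for Anderson acceleration (AA) and GMRES allows the error in each matrix-vector product to grow like the reciprocal of the current residual. That theory controls the gap between the computed and the true residual, but not the number of iterations. We determine this number for untruncated AA on linear systems, when the products are the only inexact operations. For every nonsingular matrix, we express the worst-case convergence curve in terms of its pseudospectra, up to a factor 4 in the residual and a logarithmic factor in the iteration count. The worst case ranges over initial residuals, admissible errors and direct sums of copies of the matrix.

The formula shows that relaxing the accuracy can be exponentially expensive. There are large systems, with condition number arbitrarily close to one, on which the exact method needs at most $d$ steps and the fixed-accuracy method at most $2d$. On these systems the relaxed method misses the tolerance for $e^{cd}$ steps, where $c>0$ depends only on the bound on the condition number. The errors are Gaussian and obey the rule of Simoncini and Szyld. The examples use an exponentially small tolerance and an initial residual close to an eigenvector.

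**Abbreviations:** AA, Anderson acceleration; AAR, Alternating Anderson-Richardson; GMRES, generalized minimal residual method; SPD, symmetric positive definite.

## 1 Introduction

In many fixed-point problems the operator is evaluated by an inner iteration, a fast summation or a sampling procedure, so its cost depends on the requested accuracy. AA [2] and its alternating variant AAR [4] reduce the number of evaluations. On linear problems, and without truncation, both are essentially equivalent to GMRES [3, 5]. A natural further saving is to lower the accuracy of the evaluations as the residual decreases.

Lupo Pasini and Laiu [1] developed this strategy for AAR. They bounded the perturbation of an Anderson mixing under errors that grow like the reciprocal of the residual norm. Barnafi and Lupo Pasini [6] extended the bound to non-linear problems. The analogous strategy for GMRES, called *relaxation*, was discovered experimentally by Bouras and Frayssé [7]. It was analyzed by Simoncini and Szyld [8] and by van den Eshof and Sleijpen [9].

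These analyses show that the true residual is small once the computed one is. They do not say how long the computed residual takes to become small, and the experiments in [1] show that it slows down as the errors grow. The closest results are the following.

- Giraud, Gratton and Langou [10] proved that suitably relaxed GMRES reaches the prescribed backward error. Their guarantee on the number of steps is the dimension of the system.
- Simoncini and Szyld [11] explained superlinear convergence of inexact methods through quantities generated by the run.
- Sifuentes, Embree and Morgan [12] used pseudospectra to bound the delay caused by a perturbation of given size.
- Toth et al. [13] bounded noisy AA by the rate of the underlying contraction.
- Güttel and Nyman [14] recently gave an Elman-type bound for flexible GMRES, where the inexactness is in the preconditioner.

To our knowledge, no a priori estimate with a matching lower bound is known for the cost of relaxation.

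We provide such an estimate. Let $\|A\|\le1$, and let the errors be of size $\eta$ divided by the current residual norm, in the sense of Definition 1. Let $\mathcal E_k(\Lambda_\delta)$ be the smallest maximum of a degree-$k$ residual polynomial on the $\delta$-pseudospectrum of $A$. At the fixed accuracy $\eta$, convergence is governed by $\mathcal E_k(\Lambda_\eta)$. Under relaxation it is governed by
$$
\Phi_k(\eta)=\sup_{\delta\ge\eta}\ \frac{\eta}{\delta}\,\mathcal E_k(\Lambda_\delta). \tag{1}
$$
Theorem 2 shows that $\Phi_k$ is a lower bound for the worst case over direct sums of copies of $A$. It also shows that every admissible run with $\|r^0\|\le1$ reaches $4\Phi_k$ within a logarithmic multiple of $k$ steps.

The formula has three consequences.

1. The accuracy attainable in a dimension-independent number of steps is set by the level at which the pseudospectra cut the origin off from infinity. This level can be exponentially smaller than $\sigma_{\min}(A)$, the constant on which the classical rule is based.
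2. Relaxation can turn $2d$ iterations into $e^{cd}$ on well-conditioned systems. On SPD systems it can turn $O(\log^2\kappa)$ iterations into $\kappa^\alpha$, for any $\alpha<1/2$. Both examples have large dimension, a very small tolerance and a particular initial residual.
3. The slowdown needs no adversary. Independent Gaussian errors give a lower bound of the same form when the small singular values of $A-zI$ are numerous.

Section 2 describes the method and the error model. Section 3 contains the convergence analysis, Section 4 the examples, and Section 5 the remaining questions.

## 2 Fixed-point iteration with approximate calculations

We solve $Ax=b$, with $A\in\mathbb C^{n\times n}$ nonsingular, by accelerating the Richardson map $G(x)=x+\omega(b-Ax)$. All norms are Euclidean or spectral. We scale the system so that $\|A\|\le1$, and $\kappa$ denotes an upper bound for $\|A^{-1}\|$. The set of polynomials $p$ with $\deg p\le k$ and $p(0)=1$ is denoted by $\Pi_k$.

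### 2.1 Full AA in an orthonormal basis

Untruncated, or *Full*, AA depends on the stored differences only through their span. We therefore store an orthonormal basis $V_k=[v_1,\dots,v_k]$. In this form the method coincides with inexact GMRES.

**Algorithm 1.** Set $r^0=b-Ax^0$, $\rho_0=\|r^0\|$ and $v_1=r^0/\rho_0$. For $k=1,2,\dots$:

1. Compute $w_k=Av_k+f_k$, where $f_k$ is the error.
2. Let $y_k$ minimize $\|r^0-[w_1,\dots,w_k]y\|$, and let $\rho_k$ be the minimum. The mixed iterate is $\bar x^k=x^0+V_ky_k$.
3. Orthonormalize $w_k$ against $V_k$ to obtain $v_{k+1}$. If $w_k\in\operatorname{range}V_k$, stop, and keep all quantities constant afterwards.

Put $F_k=[f_1,\dots,f_k]$ and $\tilde A_k=A+F_kV_k^*$. As observed in [8], the first $k$ steps are exact Arnoldi steps for $\tilde A_k$. Thus $\tilde A_kV_k=V_{k+1}\bar H_k$, with $\bar H_k$ upper Hessenberg, and
$$
\rho_j=\min_{p\in\Pi_j}\|p(\tilde A_k)r^0\|,\qquad j\le k. \tag{2}
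$$
The $\rho_j$ are nonincreasing. Multiplying polynomials in (2) gives
$$
\rho_k\le\|q(\tilde A_k)\|\,\rho_j\qquad\text{for all }q\in\Pi_{k-j}. \tag{3}
$$

### 2.2 Relaxed accuracy

Let $D_k=\operatorname{diag}(\rho_0,\dots,\rho_{k-1})$.

**Definition 1.** A run is *$\eta$-admissible* if $\|F_kD_k\|\le\eta$ for all $k$.

Admissibility implies $\|f_j\|\le\eta/\rho_{j-1}$. Conversely, the bounds $\|f_j\|\le\eta/(\sqrt k\,\rho_{j-1})$ imply admissibility for the first $k$ steps. Every admissible run satisfies
$$
\|\tilde A_k-A\|=\|F_k\|\le\eta/\rho_{k-1}\le\eta/\rho_k. \tag{4}
$$

The true residual $b-A\bar x^k$ differs from the computed one by $F_ky_k$. The $j$th entry of $y_k$ has modulus at most $\rho_{j-1}/\sigma_{\min}(\bar H_k)$ [8]. Hence
$$
\|F_ky_k\|\le\frac{\sqrt k\,\eta}{\sigma_{\min}(\bar H_k)},\qquad \sigma_{\min}(\bar H_k)\ge\sigma_{\min}(A)-\|F_k\|. \tag{5}
$$
The rule of Simoncini and Szyld, which keeps this gap below $\varepsilon$, is
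$$
\|f_j\|\le\frac{\sigma_{\min}(\bar H_k)}{k}\,\frac{\varepsilon}{\rho_{j-1}},\qquad j\le k. \tag{6}
$$

**Lemma 1.** Suppose $\rho_{k-1}>0$.

(i) Every upper triangular $U\in\mathbb C^{k\times k}$ satisfies $\|D_k^{-1}UD_k\|\le\|U\|$.

(ii) The matrix $H_k=V_k^*\tilde A_kV_k$ satisfies $\|D_k^{-1}H_kD_k\|\le2\|\tilde A_k\|$.

*Proof.* Let $K_{ij}=\exp(-|\log\rho_{i-1}-\log\rho_{j-1}|)$. The function $e^{-|t|}$ is the Fourier transform of a probability density, so $K$ is positive semidefinite with unit diagonal. Schur's inequality [18] gives $\|K\circ M\|\le\|M\|$ for the entrywise product with any $M$. Since $D_k^{-1}UD_k=K\circ U$, part (i) follows.

The difference $D_k^{-1}H_kD_k-K\circ H_k$ is supported on the subdiagonal. Its entries lie between $0$ and $h_{j+1,j}\rho_{j-1}/\rho_j$. Let $R$ be the triangular factor of $\bar H_j$. The Givens formula for GMRES gives $\rho_j/\rho_{j-1}=h_{j+1,j}/|R_{jj}|$, and $|R_{jj}|\le\|\tilde A_kv_j\|$. The difference therefore has norm at most $\|\tilde A_k\|$, which proves (ii). ∎

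**Remark 1.** Full AAR in its usual form, with any period, fits this model. Let its computed residuals satisfy $\hat r^0=r^0$ and
$$
\hat r^i-\hat r^{i-1}=-A(x^i-x^{i-1})-e_i .
$$
Suppose the matrix $X_k$ of differences $x^i-x^{i-1}$ has full rank, with QR factorization $X_k=V_kT_k$. Set $F_k=[e_1,\dots,e_k]T_k^{-1}$. Then $\hat r^i=r^0-\tilde A_k(x^i-x^0)$ for $i\le k$. By induction, $V_k$ is an Arnoldi basis for $\tilde A_k$, and a mixing at step $i$ has computed residual norm $\rho_i$.

Lemma 1(i), applied to $T_k^{-1}$, shows that the first $k$ steps are $\eta$-admissible if
$$
\|e_i\|\le\frac{\sigma_{\min}(X_k)}{\sqrt k}\,\frac{\eta}{\|\hat r^{i-1}\|},\qquad i\le k .
$$
This condition has the same form as those in [1]. Our upper bounds therefore apply to the mixing steps of Full AAR. Our lower bounds are stated for Algorithm 1.

### 2.3 Pseudospectra

For $\delta>0$ and a compact set $S$, define
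$$
\Lambda_\delta=\{z:\sigma_{\min}(A-zI)\le\delta\},\qquad \mathcal E_k(S)=\min_{p\in\Pi_k}\max_{z\in S}|p(z)| .
$$
The matrices $A$ and $A\otimes I_N$ have the same pseudospectra. We use the following explicit version of the standard pseudospectral bound [12, 15].

**Lemma 2.** If $\|E\|\le\delta$, $t>0$ and $\delta+t\le1$, then every polynomial $p$ satisfies
$$
\|p(A+E)\|\le48\,t^{-2}\max_{\Lambda_{\delta+t}}|p| .
$$

*Proof.* Take a square grid of side $t/3$. Let $U$ be the union of the closed squares that meet $\Lambda_{\delta+t/2}$. The function $\sigma_{\min}(A-zI)$ is 1-Lipschitz, so $U\subset\Lambda_{\delta+t}\subset\{|z|\le2\}$. Hence $U$ contains at most $36\pi/t^2$ squares, and $\partial U$ has length at most $48\pi/t$.

The spectrum of $A+E$ lies in the interior of $U$. On $\partial U$ we have $\|(zI-A-E)^{-1}\|\le2/t$. The claim follows from Cauchy's formula. ∎

## 3 Convergence analysis of Full AA with relaxed accuracy

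### 3.1 Comparison with the exact run

Let $\rho_k^{\rm ex}$ be the residual norm obtained without errors from the same $r^0$. The late errors of a relaxed run can be much larger than $\eta$. Their effect on the convergence curve is nevertheless linear in $\eta$.

**Theorem 1.** Every $\eta$-admissible run satisfies
$$
\rho_k\le\rho_k^{\rm ex}+(1+4\kappa)^k\eta,\qquad k\ge1 .
$$

*Proof.* We may assume $\rho_k>\kappa\eta$. By (4), $\tilde A=\tilde A_k$ is then nonsingular and $\|\tilde A\|\le2$. The run has not stopped, because stopping with a nonsingular $\tilde A$ gives a zero residual.

Let $p(z)=\sum_ia_iz^i$ be a minimizer of least degree for the exact problem. Its roots have modulus at least $1/\kappa$, as in [19]. To see this, write $p=(1-z/\theta)q$. The vector $x=q(A)r^0$ is nonzero, and $x-Ax/\theta$ is orthogonal to $Ax$. Thus $|\theta|=\|Ax\|^2/|x^*Ax|\ge1/\kappa$. It follows that
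$$
\sum_i|a_i|4^i\le(1+4\kappa)^k .
$$

Put $\hat H=D_k^{-1}H_kD_k$, so that $\|\hat H\|\le4$ by Lemma 1. For $l<k$,
$$
\tilde A^lr^0=\rho_0V_kH_k^le_1=V_kD_k\hat H^le_1 .
$$
Since $(\tilde A-A)V_k=F_k$, telescoping gives, for $i\le k$,
$$
\tilde A^ir^0-A^ir^0=\sum_{l=0}^{i-1}A^{i-1-l}\,(F_kD_k)\,\hat H^le_1 .
$$
The right-hand side has norm at most $4^i\eta$. Hence $\|p(\tilde A)r^0\|\le\rho_k^{\rm ex}+(1+4\kappa)^k\eta$, and (2) completes the proof. ∎

The factor must grow exponentially with $k$; see Remark 3.

### 3.2 The worst-case convergence curve

Let $\mathcal W_k(\eta)$ be the supremum of $\rho_k$ over all $N\ge1$ and all $\eta$-admissible runs for $A\otimes I_N$ with $\|r^0\|\le1$. Allowing copies of $A$ removes termination at step $n$, which says nothing useful about a large system. Upper bounds for $\mathcal W_k$ apply to $A$ itself.

**Theorem 2.** Let $\eta>0$ and $k\ge1$, and let $\Phi_k=\Phi_k(\eta)$ be given by (1). Then
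$$
\mathcal W_k(\eta)\ge\Phi_k .
$$
Moreover,
$$
\mathcal W_{k'}(\eta)\le4\Phi_k\qquad\text{whenever}\qquad k'\ge k\left(60+4\log_2k+14\log_2^+\frac{\Phi_k}{\eta}\right).
$$

*Proof of the lower bound.* Fix $\delta\ge\eta$ and a finite set $Z=\{z_1,\dots,z_N\}\subset\Lambda_\delta$. Choose unit vectors $x_i$ with $\|(A-z_iI)x_i\|\le\delta$, and put
$$
E=-\sum_i\big((A-z_iI)x_ix_i^*\big)\otimes e_ie_i^* .
$$
Then $\|E\|\le\delta$. The vectors $x_i\otimes e_i$ are orthonormal eigenvectors of $A\otimes I_N+E$, with eigenvalues $z_i$.

For normal matrices, worst-case GMRES attains the min-max bound [20]. That is, there are weights $\pi_i\ge0$ with sum one such that
$$
\min_{p\in\Pi_k}\sum_i\pi_i|p(z_i)|^2=\mathcal E_k(Z)^2 .
$$
Take $r^0=(\eta/\delta)\sum_i\sqrt{\pi_i}\,x_i\otimes e_i$ and $f_j=Ev_j$. The run is admissible, since $\|F_jD_j\|\le\delta\rho_0=\eta$. It has $\rho_k=(\eta/\delta)\mathcal E_k(Z)$.

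The polynomials of degree at most $k$ form a finite-dimensional space, so $\sup_Z\mathcal E_k(Z)=\mathcal E_k(\Lambda_\delta)$. Taking the supremum over $\delta$ proves the bound.

*Proof of the upper bound.* Put $\tau=\Phi_k$ and $\sigma=\eta/\tau$. We may assume $\tau\le1/4$. By (1),
$$
\mathcal E_k(\Lambda_\delta)\le\delta/\sigma\qquad\text{for all }\delta\ge\eta. \tag{7}
$$
In particular $0\notin\Lambda_\delta$ for $\eta\le\delta<\sigma$. Hence $\sigma\le\sigma_{\min}(A)\le1$, and we can take $\kappa=1/\sigma$. Define
$$
\ell=8+2\log_2(1/\sigma),\qquad \delta_l=\sigma\,2^{-2^l},\qquad \tau_l=\frac{2\eta}{\delta_l}=2\tau\,2^{2^l}\quad(l\ge0).
$$
We must bring the residual down to $\tau_0=4\tau$.

*Step 1: initial reduction.* Choose $p\in\Pi_k$ with $|p|\le\tau$ on $\Lambda_\eta$, which is possible by (7). Let $j=\lfloor\ell\rfloor$. Lemma 2, with $E=0$ and $t=\eta$, gives
$$
\|p(A)^j\|\le48\,\sigma^{-2}\tau^{j-2}\le48\,\sigma^{-2}4^{3-j}\,\tau\le\tau .
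$$
Theorem 1 then yields
$$
\rho_{jk}\le\tau+(5/\sigma)^{jk}\eta\le2\tau(5/\sigma)^{jk}.
$$
Let $L\ge0$ be the least integer with $\tau_L\ge\min\{1,\,2\tau(5/\sigma)^{jk}\}$. Then $\rho_{jk}\le\tau_L$. Since $j\log_2(5/\sigma)\le\ell^2$ and $\ell\ge8$,
$$
L\le\lceil\log_2(k\ell^2)\rceil\le1+\log_2k+\ell .
$$
For $l<L$ we have $\tau_l<1$, so $\delta_l>\eta$ and (7) applies at $\delta_l$.

*Step 2: descent by one level.* Let $l<L$, and suppose that $\rho_i\le\tau_{l+1}$. Put $j_l=3+\lceil\ell\,2^{-l}\rceil$ and $i'=i+j_lk$. We claim that $\rho_{i'}\le\tau_l$.

Otherwise (4) gives $\|F_{i'}\|<\delta_l/2$. Choose $p\in\Pi_k$ with $|p|\le2^{-2^l}$ on $\Lambda_{\delta_l}$. Lemma 2 gives
$$
\|p(\tilde A_{i'})^{j_l}\|\le192\,\delta_l^{-2}\,2^{-j_l2^l}\le2^{\ell}\,2^{(2-j_l)2^l}\le2^{-2^l}.
$$
By (3), $\rho_{i'}\le2^{-2^l}\tau_{l+1}=\tau_l$, a contradiction.

*Step 3: counting.* Apply Step 2 for $l=L-1,\dots,0$. The total number of steps is at most
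$$
k\Big(j+\sum_{l<L}j_l\Big)\le k(3\ell+4L)\le k\,(7\ell+4+4\log_2k).
$$
This is the stated bound. ∎

**Remark 2.** Suppose instead that the accuracy is fixed, $\|F_k\|\le\eta\le1/2$. The construction above and Lemma 2 place the worst-case residual between $\mathcal E_k(\Lambda_\eta)$ and $48\eta^{-2}\mathcal E_k(\Lambda_{2\eta})$. Only one scale of pseudospectra matters in that case.

A relaxed run must also cope with every coarser scale $\delta$, once its residual is near $\eta/\delta$. The high accuracy of its earlier steps gives no protection there.

The first corollary gives a case in which the logarithmic factor disappears.

**Corollary 1.** Let $0<\delta\le1$. Every $\eta$-admissible run with $\rho_0\le1$ satisfies
$$
\rho_k\le\max\{2\eta/\delta,\ 192\,\delta^{-2}\mathcal E_k(\Lambda_\delta)\}.
$$

*Proof.* If $\rho_k>2\eta/\delta$, then $\|F_k\|<\delta/2$. Apply (2) and Lemma 2. ∎

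A linear convergence rate valid on $\Lambda_\delta$ is thus retained down to the level $2\eta/\delta$. To find the lowest level that can be reached, define
$$
\delta_*=\sup\{\delta>0:\ 0\text{ lies in the unbounded component of }\mathbb C\setminus\Lambda_\delta\}.
$$
Then $0<\delta_*\le\sigma_{\min}(A)$.

**Corollary 2.** For every $\eta>0$,
$$
\lim_{k\to\infty}\mathcal W_k(\eta)=\min\{1,\ \eta/\delta_*\}.
$$

*Proof.* If $\delta>\delta_*$, the maximum principle gives $\mathcal E_k(\Lambda_\delta)=1$ for all $k$. Theorem 2 then gives $\mathcal W_k\ge\min\{1,\eta/\delta_*\}$.

Conversely, choose $\sigma,t>0$ with $\sigma+t<\delta_*$. Runge's theorem gives $\mathcal E_k(\Lambda_{\sigma+t})\to0$. By (4) and Lemma 2,
$$
\mathcal W_k\le\max\{\eta/\sigma,\ 48t^{-2}\mathcal E_k(\Lambda_{\sigma+t})\}.
$$
Let $k\to\infty$ and then $\sigma\uparrow\delta_*$. The bound $\mathcal W_k\le1$ is trivial. ∎

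The residual gap (5) is controlled by $\eta/\sigma_{\min}(A)$. The computed residual itself is controlled by $\eta/\delta_*$, which can be far larger.

### 3.3 Random errors

We now obtain a lower bound from errors whose directions are independent of the problem. It concerns $A$ itself. For $N<n$, let $\Lambda_s^{N}$ be the set of $z$ for which $A-zI$ has more than $N$ singular values of size at most $s$.

**Lemma 3.** Let $W\in\mathbb C^{N\times n}$ have orthonormal rows, with $N\ge100$. Let $\Gamma\in\mathbb R^{n\times q}$ have independent standard normal entries. With probability at least $1-2\cdot21^{2q}e^{-N/200}$,
$$
\tfrac12\sqrt N\,\|c\|\le\|W\Gamma c\|\le\tfrac32\sqrt N\,\|c\|\qquad\text{for all }c\in\mathbb C^q .
$$

*Proof.* For a fixed unit vector $c$, the variable $X=\|W\Gamma c\|$ is a 1-Lipschitz function of $\Gamma$, and $\mathbb EX^2=N$. The Gaussian Poincaré and concentration inequalities [22] give $|\mathbb EX-\sqrt N|\le1$ and
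$$
\mathbb P(|X-\sqrt N|>\sqrt N/5)\le2e^{-N/200}.
$$
Take a union bound over a $1/10$-net of the unit sphere with at most $21^{2q}$ points. On the resulting event, $\|W\Gamma\|\le\frac43\sqrt N$. The smallest singular value is then at least $(\frac45-\frac4{30})\sqrt N$. ∎

**Theorem 3.** There is an absolute constant $C_0$ with the following property. Let $Au=\lambda u$ with $\|u\|=1$, let $k\ge1$ and $\mu=\sqrt{N/n}$, and suppose that
$$
0<s\le\mu|\lambda|/40,\qquad C_0\,(k+\log(1/s))\le N<n .
$$
Let $g_0,\dots,g_k$ be independent real $\mathcal N(0,I/n)$ vectors. Run Algorithm 1 with
$$
r^0=u+\beta g_0,\qquad \beta=\frac{\mu|\lambda|\,\eta}{40\,s},\qquad f_j=\frac{\eta}{\rho_{j-1}}\,g_j .
$$
With probability at least $1-e^{-N/400}$, we have $\|[g_0,\dots,g_k]\|\le3/2$ and
$$
\rho_k\ge\frac{\mu^2|\lambda|}{120}\cdot\frac{\eta}{s}\,\mathcal E_k(\Lambda_s^N).
$$
In particular, on this event the first $k$ steps are $(3\eta/2)$-admissible.

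*Proof.* Almost surely the run does not stop in $k$ steps, since $g_j$ has a density and $k<n$. Choose a maximal $s$-separated subset $\{z_i\}$ of $\Lambda_s^N$. It lies in $\{|z|\le2\}$, so it has at most $25/s^2$ points. For each $i$, choose $W_i$ with $N$ orthonormal rows such that
$$
\|W_i(A-z_iI)\|\le s,\qquad W_iu=0 .
$$

Apply Lemma 3 to each $W_i$ and to $I_n$. If $C_0$ is large enough, then with the stated probability $\|[g_0,\dots,g_k]\|\le3/2$ and
$$
\Big\|W_i\sum_jc_jg_j\Big\|\ge\frac\mu2\|c\|\qquad\text{for all }i\text{ and }c. \tag{8}
$$
We work on this event, and write $\tilde A=\tilde A_k$ and $\gamma_j=\eta/\rho_{j-1}$.

Since $\eta\le\beta$ and $|\lambda|\le1$,
$$
\rho_1\le\|(I-\tilde A/\lambda)r^0\|=\|\beta(I-A/\lambda)g_0-\eta g_1/\lambda\|\le5\beta/|\lambda| .
$$
With $M=5\beta/(|\lambda|\eta)=\mu/(8s)$, it follows that $M\gamma_j\ge1$ for $j\ge2$.

Let $p\in\Pi_k$ attain the minimum in (2), and let $z\in\Lambda_s^N$. Choose $W=W_i$ with $|z-z_i|\le s$, so that $\|W(A-zI)\|\le2s$. Write $p(\zeta)=p(z)+(\zeta-z)q(\zeta)$ and $q(\tilde A)r^0=V_ky$. Then
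$$
Wp(\tilde A)r^0=W\Big(p(z)\beta g_0+\sum_{j=1}^k\gamma_jy_jg_j\Big)+W(A-zI)V_ky. \tag{9}
$$
Put $Y=(\sum_j\gamma_j^2|y_j|^2)^{1/2}$. By (8), the first term in (9) has norm at least
$$
\frac{\mu}{2\sqrt2}\,\big(\beta|p(z)|+Y\big).
$$

For the second term, $W(A-zI)u=0$ gives $\|W(A-zI)v_1\|\le3s\beta/\rho_0\le2sM\gamma_1$. The remaining columns contribute at most $2sM(\sum_{j\ge2}\gamma_j^2|y_j|^2)^{1/2}$. The second term therefore has norm at most
$$
2\sqrt2\,sMY=\frac{\mu}{2\sqrt2}\,Y .
$$
Subtracting gives $\rho_k\ge\mu\beta|p(z)|/3$ for every $z\in\Lambda_s^N$. Maximizing over $z$ proves the claim. ∎

## 4 Examples of delayed convergence

We need matrices whose minimal polynomial has low degree but whose pseudospectra are hard for polynomials. The first construction uses the well-known pseudo-eigenvectors of triangular Toeplitz matrices [21].

**Lemma 4.** For every $\kappa>1$ there is $t\in(0,1)$ with the following property. For every $d$ there is a real $d\times d$ matrix $B$ with $\|B\|\le1$, $\|B^{-1}\|\le\kappa$ and the single eigenvalue $\kappa^{-1/2}$, such that
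$$
\mathcal E_k(\Lambda_s(B))=1\quad\text{for all }k,\qquad\text{where }s=\frac{2t^d}{1-t}.
$$

*Proof.* Let $a=(2/\pi)\log\kappa$, $t=\tanh(\pi/a)$ and
$$
\varphi(w)=\kappa^{-1/2}\exp(a\arctan w).
$$
On the unit disc $|\operatorname{Re}\arctan w|<\pi/4$, so $1/\kappa<|\varphi|<1$. Let $J$ be the nilpotent upper shift of order $d$, and put $B=\varphi(J)$. Von Neumann's inequality gives both norm bounds.

As $w$ runs over the segment $[-it,it]$, the value $\varphi(w)$ covers the circle $|z|=\kappa^{-1/2}$. For $x=(1,w,\dots,w^{d-1})^T$ we have $(J-wI)x=-w^de_d$. The divided difference $(\varphi(\zeta)-\varphi(w))/(\zeta-w)$ is bounded by $2/(1-t)$ on the unit disc. Hence $\|(B-\varphi(w)I)x\|\le s\|x\|$.

The circle therefore lies in $\Lambda_s(B)$, and the maximum principle gives the claim. ∎

The second construction follows an idea of Musco, Musco and Sidford [17]. They placed logarithmically many eigenvalues in each dyadic interval to show that Greenbaum's finite-precision bound [16] can require a degree polynomial in $\kappa$. We prove the version for discs that we need.

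**Lemma 5.** Let $0<\alpha<1/2$. There is $C_\alpha\ge1$ with the following property. For $\kappa=2^L$ with $L\ge1$, and $0<s\le1/2$, there is a diagonal matrix $B$ of order at most $C_\alpha L\log(1/s)$. Its spectrum lies in $[1/\kappa,1]$, its largest eigenvalue is at least $1/2$, and
$$
\mathcal E_k(\Lambda_s(B))\ge\exp(-C_\alpha k\kappa^{-\alpha})\qquad\text{for all }k .
$$

*Proof.* Put $c=3/\cos(\pi\alpha)$ and $M=2+\lceil2c\log_2(1/s)\rceil$. For $a=2^{-1},\dots,2^{-L}$, let
$$
P_a(z)=T_M\big((2z-3a)/a\big)
$$
be the Chebyshev polynomial for $[a,2a]$. The eigenvalues of $B$ are the zeros of these polynomials.

If $|\cos M\theta|\le s$, then $\theta$ is within $2s/M$ of a zero of $\cos M\theta$. Consequently $\{|P_a|\le s\}\subset\Lambda_s(B)$.

Let $p$ be nonconstant, of degree at most $k$, with $|p|\le1$ on $\Lambda_s(B)$. Put
$$
v=\log|p|,\qquad K=\sup_{x\ge1/\kappa}\frac{v^+(x)}{x^\alpha}\in(0,\infty).
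$$
The function
$$
h(z)=\kappa^{-\alpha}+\frac{\operatorname{Re}\,(1/\kappa-z)^\alpha}{\cos\pi\alpha}
$$
is harmonic off $[1/\kappa,\infty)$ and is at least $|z|^\alpha$ everywhere. The maximum principle gives $v\le Kh$. In particular,
$$
v(z)\le cKa^\alpha\qquad\text{if }|z|\le3a\text{ and }a\ge1/\kappa. \tag{10}
$$

The Bernstein ellipse of parameter 2 around $[a,2a]$ lies in $\{|z|\le3a\}$. On its boundary, $|P_a|\ge2^{M-2}$. Apply the maximum principle on the part of its interior where $|P_a|>s$. This gives
$$
v\le cKa^\alpha\,\frac{\log_2(|P_a|/s)}{M-2}
$$
there, while $v\le0$ on the rest of the interior. Since $|P_a|\le1$ on $[a,2a]$, we obtain $v(x)\le Kx^\alpha/2$ on $[1/\kappa,1]$.

For $x>1$, Chebyshev's growth bound from $[1/2,1]$ gives
$$
v(x)\le K/2+k\log(8x)\le\big(K/2+k(\log8+1/\alpha)\big)x^\alpha .
$$
Therefore $K\le2k(\log8+1/\alpha)$. Now (10) gives $v(0)\le C_\alpha k\kappa^{-\alpha}$, which is the claim. ∎

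**Theorem 4.** Consider either of the following cases.

**(a)** Fix $\kappa>1$, and let $d$ be sufficiently large. Put $k=\lfloor e^{cd}\rfloor$ and $Q=e^{cd}$, for a suitable $c=c(\kappa)>0$.

**(b)** Fix $0<\alpha<1/2$, and let $\kappa$ be a sufficiently large power of two. Put $k=\lfloor\kappa^\alpha/C_\alpha\rfloor$ and $Q=\kappa$, and take a suitable $d=O_\alpha(\log^2\kappa)$.

Then there is a real matrix $A$ of order $O(dk)$, with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, which is SPD in case (b) and has the following property. For every sufficiently small $\varepsilon>0$, put $\eta=\varepsilon/(3\kappa k)$. There is a random $r^0$ such that, with probability at least $0.99$, we have $1/2\le\|r^0\|\le2$ and:

1. The exact method terminates within $d$ steps.
2. Every run with $\|f_j\|\le2\eta$ for all $j$ satisfies $\rho_{2d}\le\varepsilon$.
3. The run with the Gaussian errors $f_j=\eta g_j/\rho_{j-1}$ obeys the rule (6), yet $\rho_k\ge Q\varepsilon$. Each of its first $k$ true residuals has norm at least $(Q-1)\varepsilon$.

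*Proof.* In case (a), take $B$, $t$ and $s$ from Lemma 4, and set $c=\frac13\log(1/t)$. In case (b), take $B$ from Lemma 5 with $s=\kappa^{-3}$, and let $d$ be its order.

Put $A=B\otimes I_{N+1}$, with $N=\lceil C_0(k+\log(1/s))\rceil+2000$. Then $\Lambda_s^N(A)=\Lambda_s(B)$ and $\mu^2\ge1/(2d)$. Let $\lambda$ be the largest eigenvalue of $A$, with a real unit eigenvector $u$. The hypotheses of Theorem 3 hold for large $d$ in case (a), and for large $\kappa$ in case (b). We use the initial residual and the event from that theorem, and assume
$$
\varepsilon\le\min\Big\{s,\ \frac1{4d^3(1+2\kappa)^{2d}}\Big\}. \tag{11}
$$
Then $\beta\le1/120$, which gives the bounds on $\|r^0\|$.

Let $\chi\in\Pi_d$ be the normalized characteristic polynomial of $B$. Since $\chi(A)=0$, assertion 1 holds.

For $\|E\|\le1$, telescoping over the linear factors of $\chi$ gives
$$
\|\chi(A+E)\|\le d(1+2\kappa)^d\|E\| .
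$$
A run as in assertion 2 has $\|F_{2d}\|\le\sqrt{2d}\,\varepsilon\le1$. Using $\chi^2$ in (2), and then (11), we obtain
$$
\rho_{2d}\le4d^3(1+2\kappa)^{2d}\varepsilon^2\le\varepsilon .
$$

For assertion 3, Theorem 3 gives
$$
\rho_k\ge\frac{(1-t)\,e^{3cd}}{1440\,\kappa^{3/2}dk}\,\varepsilon\quad\text{in case (a)},\qquad \rho_k\ge\frac{\kappa^{3/2}}{4000\,d}\,\varepsilon\quad\text{in case (b)}.
$$
Both bounds exceed $Q\varepsilon$ when the parameters are large.

It follows that $\|F_k\|\le3\eta/(2\varepsilon)\le1/(2\kappa)$, so $\sigma_{\min}(\bar H_k)\ge1/(2\kappa)$. Hence
$$
\|f_j\|\le\frac{3\eta}{2\rho_{j-1}}=\frac{\varepsilon}{2\kappa k\rho_{j-1}}\le\frac{\sigma_{\min}(\bar H_k)}{k}\,\frac{\varepsilon}{\rho_{j-1}},
$$
which is (6). Finally, (5) with $3\eta/2$ in place of $\eta$ bounds each residual gap by $\varepsilon$. ∎

**Remark 3.** In case (a), $\rho_d^{\rm ex}=0$ while $\rho_d\ge e^{cd}\eta$. The factor in Theorem 1 therefore cannot be subexponential for any $\kappa>1$. The same matrices have $\delta_*\le2t^d/(1-t)$, although $\sigma_{\min}(A)\ge1/\kappa$.

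**Remark 4.** Theorem 4 is consistent with the inequalities proved in [1, 8], because the residual gap stays small throughout. It shows that a small gap gives no polynomial control on the delay.

A monotonicity test of the kind proposed in [1], applied to $\rho_j$, does not detect the stall either. In the real runs of Theorem 4, $\det H_j$ is a nonconstant affine function of $g_j$, since the cofactor of $h_{1j}$ is a product of nonzero subdiagonal entries. Thus $H_j$ is almost surely nonsingular, and $\rho_j<\rho_{j-1}$ at every step.

## 5 Conclusion and future development

For Full AA on linear systems, the worst-case cost of relaxing the accuracy is described by the envelope (1), up to a constant in the residual and a logarithm in the iteration count. A relaxation rule has to meet two separate conditions. The ratio of $\eta$ to the tolerance must be small compared with $\sigma_{\min}(A)$, to control the residual gap. It must also lie below a level $\delta$ at which $\Lambda_\delta$ admits good residual polynomials, to control the number of iterations. Omitting the second condition can cost exponentially many steps, even with Gaussian errors.

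We have not determined whether the logarithmic factor in Theorem 2 is necessary. Our lower bounds choose the initial residual, and it remains open whether the same delays occur for a generic one at very small tolerances. Truncated histories, row selection in the least-squares problem and non-linear operators are not covered.
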